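# A Short Proof of the Lipschitz Bound for Causal Inference under Credal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mai et al. [2026] proved that backdoor adjustment enlarges total-variation distance by a factor of at most $1+1/\alpha_{\min}$, where $\alpha_{\min}$ is the joint positivity constant of a credal set. We prove this theorem in two displayed lines by substituting the pointwise minimum of two observational laws into the adjustment formula. The proof needs no inequality for conditional distributions or for mixtures. A small refinement gives the optimal factors: $1+1/\alpha_{\min}-K$ for $K$ strata, and $2/\beta_{\min}-1$ in terms of the least propensity. We also derive the accompanying sample-complexity lower bounds from one application of Jensen's inequality, after correcting a boundary case in which they fail as printed.

**Keywords:** credal sets, backdoor adjustment, total variation, robust identification width, positivity, sample complexity

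## 1 INTRODUCTION

The adjustment formula turns an observational law into the law of an outcome under intervention [Pearl, 2000]. If the observational law is only known to lie in a credal set [Walley, 1991], the formula returns a set of answers. Since adjustment divides by treatment probabilities, that set can be much wider than the credal set itself.

Mai et al. [2026] call this effect causal amplification and bound it in their Theorem 15: the adjustment map is Lipschitz in total variation with constant $1+1/\alpha_{\min}$. We take this result, the first theorem of their paper and its general statement about amplification, as the main theorem. We also treat the lower bounds of their title, which they state as a lemma, a proposition and two corollaries.

The published proof measures how two interventional laws differ. It separates the change in stratum weights from the change in outcome conditionals and estimates each. We instead exhibit mass that the two laws share. Decreasing the numerators of the adjustment formula and increasing its denominators produces one measure lying below both, and the total mass of that measure gives the theorem.

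We make three contributions. First, Theorem 3 is the Lipschitz bound, with its original hypotheses and constant, proved from the definition of total variation. Second, Theorem 5 and Proposition 6 determine the best constants by the same method. Third, Lemma 7 and Corollary 8 give a direct derivation of the lower bounds, and Remark 9 shows why their statements need a correction. The proof of Theorem 3 is independent of all the other results.

## 2 RELATED WORK

**The original proof.** The only earlier proof of the theorem that we know is that of Mai et al. [2026, Appendices F.4 and F.5]. It combines three inequalities for total variation: a bound under conditioning, a bound for mixtures, and contraction under marginalization. The first is a separate lemma, proved by ordering the two conditioning masses, rescaling, and splitting a signed measure by sign. The other two are quoted. Our argument uses none of the three.

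**Stability of causal functionals.** Schulman and Srivastava [2016] show that causal identification can be very badly conditioned in semi-Markovian models. Gong et al. [2023] obtain Lipschitz estimates under two-sided density bounds. Cheridito and Eckstein [2023] prove continuity of treatment effects in a causal Wasserstein distance under a propensity bound. Bellot [2026] bounds sensitivity to total-variation perturbations from below, at the order of the largest inverse propensity in the backdoor case. Theorem 5 gives an upper bound of that order.

**Common parts of measures.** Bounding total variation by a measure lying below both laws is a classical device. It underlies Doeblin's minorization argument and the maximal coupling [Lindvall, 1992]. Our contribution is the choice of such a measure for the adjustment map.

**Two-point lower bounds.** The reduction from estimation to testing is classical [Le Cam, 1973]. Mai et al. combine it with the inequality of Bretagnolle and Huber [1979]. Another standard route uses data processing to reduce to Bernoulli laws [Gerchinovitz et al., 2017]. The Jensen step in Section 5 is the elementary half of the variational formula of Donsker and Varadhan [1975], whose relation to the Bretagnolle–Huber inequality is discussed by Canonne [2022]. We claim no new method in that section.

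## 3 PRELIMINARIES

**Scope and variables.** As in Mai et al. [2026], the treatment $X$, outcome $Y$ and valid adjustment set $\mathbf Z$ take finitely many values. Fix a treatment level $x$, and let $K$ be the number of values of $\mathbf Z$. For any nonnegative measure $R$ on the joint space, $R(x,y,z)$ is the mass of an atom, and $R(x,z)$ and $R(z)$ are marginals of $R$.

**Credal set.** A credal set $\mathcal P$ is a nonempty closed convex set of laws of $(X,Y,\mathbf Z)$. Its diameter is $\operatorname{diam}_{TV}(\mathcal P)=\sup_{P,Q\in\mathcal P}d_{TV}(P,Q)$.

**Total variation.** By definition, $d_{TV}(P,Q)=\frac12\sum_\omega|P(\omega)-Q(\omega)|$. Since $\min\{a,b\}=\frac12(a+b-|a-b|)$, the definition can be rewritten as

$$
\sum_\omega\min\{P(\omega),Q(\omega)\}=1-d_{TV}(P,Q). \tag{1}
$$

## 4 ROBUST IDENTIFICATION WIDTH VIA COMMON PARTS

### 4.1 DEFINITIONS

The following notions are those of Mai et al. [2026].

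**Definition 1** (Positivity Constants). The joint and conditional positivity constants of $\mathcal P$ are

$$
\alpha_{\min}=\inf_{P\in\mathcal P}\min_z P(x,z),\qquad
\beta_{\min}=\inf_{P\in\mathcal P}\min_z \frac{P(x,z)}{P(z)}.
$$

**Definition 2** (Adjustment Map and Width). The interventional law under $\mathrm{do}(X=x)$ and the robust identification width are

$$
\Phi_x(P)(y)=\sum_z\frac{P(z)\,P(x,y,z)}{P(x,z)},\qquad
W(\mathcal P,x)=\sup_{P,Q\in\mathcal P}d_{TV}\big(\Phi_x(P),\Phi_x(Q)\big).
$$

### 4.2 THE LIPSCHITZ BOUND

**Theorem 3** (Mai et al., 2026, Theorem 15). *If $\alpha_{\min}>0$, then all $P,Q\in\mathcal P$ satisfy*

$$
d_{TV}\big(\Phi_x(P),\Phi_x(Q)\big)\le\Big(1+\frac1{\alpha_{\min}}\Big)\,d_{TV}(P,Q).
$$

*Hence $W(\mathcal P,x)\le\min\{1,(1+1/\alpha_{\min})\operatorname{diam}_{TV}(\mathcal P)\}$.*

*Proof.* Let $d=d_{TV}(P,Q)$, and let $R=\min\{P,Q\}$ atom by atom. By (1), $R$ has mass $1-d$. Thus $P-R\ge0$ has mass $d$, and $\alpha_{\min}\le P(x,z)\le R(x,z)+d$. It follows that

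$$
\Phi_x(P)(y)\ \ge\ \sum_z\frac{R(z)\,R(x,y,z)}{R(x,z)+d}. \tag{2}
$$

By symmetry, the same expression is a lower bound for $\Phi_x(Q)(y)$. Sum it over $y$ and use (1) again:

$$
1-d_{TV}\big(\Phi_x(P),\Phi_x(Q)\big)\ \ge\ \sum_zR(z)\Big(1-\frac{d}{R(x,z)+d}\Big)\ \ge\ (1-d)\Big(1-\frac d{\alpha_{\min}}\Big). \tag{3}
$$

The last product is at least $1-(1+1/\alpha_{\min})d$, which proves the first claim. The second follows by taking suprema, since $d_{TV}\le1$. □

*Remark 4* (Reading the constant). Passing to the common part retains a fraction $1-d$ of the stratum weights. Within each stratum it retains a fraction at least $1-d/\alpha_{\min}$ of the treated outcome law. These are the two factors in (3).

### 4.3 OPTIMAL CONSTANTS

Inequality (2) loses a little, because treated units already have their interventional outcome. Keeping their contribution separate gives the best constants.

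**Theorem 5** (Sharp Lipschitz Bound). *If $\alpha_{\min}>0$, both conclusions of Theorem 3 hold with $1+1/\alpha_{\min}$ replaced by*

$$
\min\Big\{1+\frac1{\alpha_{\min}}-K,\ \ \frac2{\beta_{\min}}-1\Big\}.
$$

*Proof.* Keep $d$ and $R$ as above, and write $\bar x$ for the event $X\ne x$. Put

$$
M_z=\max\{P(x,z),Q(x,z)\},\qquad d_z=M_z-R(x,z).
$$

Both $P-R$ and $Q-R$ are nonnegative with mass $d$, so $0\le d_z\le d$ and $\sum_zd_z\le2d$. In place of (2), use

$$
\Phi_x(P)(y)=\sum_zP(x,y,z)\Big(1+\frac{P(\bar x,z)}{P(x,z)}\Big)\ \ge\ \sum_zR(x,y,z)\Big(1+\frac{R(\bar x,z)}{M_z}\Big).
$$

The right side is also a lower bound for $\Phi_x(Q)(y)$. Its sum over $y$ is $1-d-\sum_zd_zR(\bar x,z)/M_z$. By (1),

$$
d_{TV}\big(\Phi_x(P),\Phi_x(Q)\big)\le d+\sum_zd_z\frac{R(\bar x,z)}{M_z}\le d+\sum_zd_z\Big(\frac{P(z)}{P(x,z)}-1\Big).
$$

The terms in parentheses are nonnegative. Their sum is at most $1/\alpha_{\min}-K$, so $d_z\le d$ gives the first constant. Each is at most $1/\beta_{\min}-1$, so $\sum_zd_z\le2d$ gives the second. □

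**Proposition 6** (Optimality). *Let $X$ and $Y$ be binary.*

*(i) For every $K\ge1$ and $0<\alpha\le1/K$, some credal set with $K$ strata and $\alpha_{\min}=\alpha$ contains two distinct laws attaining the factor $1+1/\alpha-K$.*

*(ii) For every $0<\beta\le1$, no factor below $2/\beta-1$ is valid for all credal sets with two strata and $\beta_{\min}=\beta$.*

*Proof sketch.* For (i), place all untreated mass in one stratum and flip the treated outcome there. For (ii), give the two strata opposite treated outcomes and move a small exceptional mass from one to the other. Appendix A.1 contains the complete calculation. □

## 5 SAMPLE COMPLEXITY LOWER BOUNDS VIA JENSEN'S INEQUALITY

Let $\varepsilon>0$, and let $\hat\theta_n$ estimate a functional $\theta:\mathcal P\to\mathbb R$ from $n\ge1$ independent observations. Following Mai et al. [2026], call it *$(\varepsilon,\delta)$-correct* if, for every $P\in\mathcal P$, the error event $|\hat\theta_n-\theta(P)|>\varepsilon$ has $P^n$-probability at most $\delta$. Call it *strictly $(\varepsilon,\delta)$-correct* if this holds with the error event $|\hat\theta_n-\theta(P)|\ge\varepsilon$. Write $D_{KL}(P\|Q)=\mathbb E_P\log(P/Q)$, with natural logarithms.

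### 5.1 TWO-POINT BOUND

**Lemma 7** (Mai et al., 2026, Lemma 1 and Corollary 5, corrected). *Let $0<\delta<\frac12$, and let $P_0,P_1\in\mathcal P$ satisfy $|\theta(P_1)-\theta(P_0)|\ge2\varepsilon$. Every strictly $(\varepsilon,\delta)$-correct estimator satisfies*

$$
n\,D_{KL}(P_0\|P_1)\ge\log\frac1{4\delta(1-\delta)}.
$$

*If the separation exceeds $2\varepsilon$, so does every $(\varepsilon,\delta)$-correct estimator.*

*Proof.* We may assume that $D=D_{KL}(P_0\|P_1)$ is finite. Let $E$ be the error event for $P_0$. In either case, the separation forces an error for $P_1$ outside $E$. Hence $P_0^n(E)\le\delta$ and $P_1^n(E^c)\le\delta$.

Set $w=2\delta$ on $E$ and $w=2(1-\delta)$ on $E^c$, and write $\mathbb E_i$ for expectation under $P_i^n$. Since $\delta<1-\delta$,

$$
\mathbb E_1w\le4\delta(1-\delta),\qquad
\mathbb E_0\log w\ge\delta\log(2\delta)+(1-\delta)\log(2-2\delta)\ge0,
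$$

where the last step uses $u\log u\ge u-1$. Change of measure and Jensen's inequality give

$$
4\delta(1-\delta)\ge\mathbb E_1w\ge\mathbb E_0\Big[w\prod_{j=1}^n\frac{P_1(\omega_j)}{P_0(\omega_j)}\Big]\ge\exp\big(\mathbb E_0\log w-nD\big)\ge e^{-nD}.\qquad\square
$$

The proof also covers randomized estimators, because adjoining an independent seed leaves the likelihood ratio unchanged.

### 5.2 EXPLICIT PROPENSITY SCALING

**Corollary 8** (Mai et al., 2026, Corollary 6, corrected). *Let $Y\in\{0,1\}$, $\theta(P)=\Phi_x(P)(1)$, $0<\delta<\frac12$ and $0<\varepsilon\le s<\frac12$. Suppose $P_0,P_1\in\mathcal P$ differ only in their treated outcome conditionals, with*

$$
P_0(Y=1\mid x,z)=\tfrac12-s,\qquad P_1(Y=1\mid x,z)=\tfrac12+s\qquad\text{for all }z.
$$

*Put $\pi_0=P_0(X=x)$. Every strictly $(\varepsilon,\delta)$-correct estimator satisfies*

$$
n\ge\frac{\log\frac1{4\delta(1-\delta)}}{\pi_0\cdot2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}}. \tag{4}
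$$

*If $s>\varepsilon$, so does every $(\varepsilon,\delta)$-correct estimator.*

*Proof.* By convexity, $\mathcal P$ contains the corresponding pair for every shift $u\in(0,s]$. Its values of $\theta$ are $\frac12\mp u$. Its log-likelihood ratio vanishes when $X\neq x$, and under the first law it equals $\pm\log\frac{1+2u}{1-2u}$ with probabilities $\pi_0(\frac12\pm u)$. Its divergence is therefore $\pi_0\cdot2u\log\frac{1+2u}{1-2u}$. For the first claim, apply Lemma 7 with $u=\varepsilon$. For the second, apply it with $u>\varepsilon$ and let $u\downarrow\varepsilon$. □

For $\varepsilon\le\frac14$, the denominator of (4) is at most $16\pi_0\varepsilon^2$. For $\delta\le\frac18$, the numerator is at least $\frac13\log(1/\delta)$. This gives the rate $\Omega\big(\log(1/\delta)/(\pi_0\varepsilon^2)\big)$, with $\pi_0=\beta_0$ when the propensity is a constant $\beta_0$.

If the treated success probabilities are arbitrary constants $p_0,p_1$, the divergence is $\pi_0D_{KL}(\mathrm{Bern}(p_0)\|\mathrm{Bern}(p_1))$. Lemma 7 then gives Proposition 2 of Mai et al., with the same correction.

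*Remark 9* (The correction is necessary). The printed statements allow separation exactly $2\varepsilon$ together with the error event $|\hat\theta_n-\theta(P)|>\varepsilon$. Take $s=\varepsilon$ in Corollary 8 and $\mathcal P=\operatorname{conv}\{P_0,P_1\}$. Every value of $\theta$ lies in $[\frac12-\varepsilon,\frac12+\varepsilon]$, so the constant estimator $\frac12$ never errs, even with $n=1$. Yet the right side of (4) tends to infinity as $\delta\downarrow0$. Either of the two changes above restores the bound with its printed constant.

## 6 DISCUSSION

**What is simpler.** The proof of Theorem 3 uses identity (1) twice, together with the monotonicity of a fraction in its numerator and denominator. It involves no auxiliary lemma, triangle inequality or case distinction, and it never estimates a distance between conditional laws.

**Which positivity matters.** With $K$ strata of equal mass and constant propensity $\beta$, the factor in Theorem 3 is $1+K/\beta$. Theorem 5 reduces it to at most $2/\beta-1$. Thus rare strata alone do not cause large amplification. It requires a stratum in which treatment is rare.

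**Scope.** Mai et al. also give estimation upper bounds, an NP-hardness theorem and regret bounds. These results are separate from the ones above, and we do not revisit them.

## 7 CONCLUSION

The common part of two observational laws yields an explicit measure lying below both interventional laws. Computing its mass proves the Lipschitz theorem at full strength, and a refinement of the same measure gives the optimal amplification factors.

## A FULL PROOFS

### A.1 PROOF OF PROPOSITION 6

Take $x=1$ and list atoms in the order $(X,Y,Z)$. In both parts, $\mathcal P=\operatorname{conv}\{P,Q\}$. Every joint law is compatible with the graph $Z\to X$, $Z\to Y$, $X\to Y$, in which $Z$ is a valid adjustment set.

**Step 1: Joint positivity.** Let $P$ put mass $\alpha$ on $(1,0,z)$ for each $z=1,\dots,K$, and mass $1-K\alpha$ on $(0,0,1)$. Obtain $Q$ by moving the mass at $(1,0,1)$ to $(1,1,1)$. Then $\alpha_{\min}=\alpha$ and $d_{TV}(P,Q)=\alpha$. Moreover,

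$$
\Phi_1(P)(1)=0,\qquad \Phi_1(Q)(1)=Q(Z=1)=\alpha+1-K\alpha.
$$

The ratio of interventional to observational distance is $1+1/\alpha-K$.

**Step 2: Conditional positivity.** For $0<t<1$, put $a=\beta(1-t)/2$ and $b=(1-\beta)(1-t)/2$. Let $R$ put mass $a$ on each of $(1,0,1)$ and $(1,1,2)$, and mass $b$ on each of $(0,0,1)$ and $(0,0,2)$. Obtain $P$ from $R$ by adding mass $t$ at $(1,1,1)$, and obtain $Q$ from $R$ by adding mass $t$ at $(1,0,2)$. Then $d_{TV}(P,Q)=t$.

Adding treated mass cannot lower a propensity, so every propensity in $\mathcal P$ is at least $a/(a+b)=\beta$. Equality holds for $P$ in stratum 2, so $\beta_{\min}=\beta$.

With $c=(a+b+t)/(a+t)$, the adjustment formula gives

$$
\Phi_1(P)(1)=tc+a+b,\qquad \Phi_1(Q)(1)=ac=a+b+t-tc.
$$

The ratio of interventional to observational distance is $2c-1$, which tends to $2/\beta-1$ as $t\downarrow0$. □
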